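# A SHORT PROOF OF KLATTE'S THEOREM ON THE LIPSCHITZ BEHAVIOR OF OPTIMAL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Klatte (1983) considered the minimization of a parametric linear function over a polyhedral multifunction. He proved that the optimal set mapping is locally upper Lipschitzian, with a uniform modulus, relative to any subset of its domain on which the infimum function is upper semicontinuous. We give a short proof from linear algebra which also yields an explicit modulus. It needs no duality, no parametric linear programming, and neither Hoffman's error bound nor Robinson's theorem on polyhedral multifunctions. Under the same semicontinuity assumption, the method covers quadratic objectives with a fixed Hessian.

## 1. INTRODUCTION

The subject of this note is the dependence of global optimal solutions on parameters when the constraints are piecewise linear but need not be convex.

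Let $\Gamma$ be a *polyhedral* multifunction from $R^r$ to $R^s$, that is, one whose graph is a finite union of convex polyhedra, called *components*. We study the problem

$$\min_z\{\lambda^Tz \mid z\in\Gamma(\mu)\},\qquad y=(\lambda,\mu)\in R^s\times R^r. \tag{1}$$

Its *infimum function* and *optimal set mapping* are

$$\phi(y)=\inf\{\lambda^Tz\mid z\in\Gamma(\mu)\},\qquad \psi(y)=\{z\in\Gamma(\mu)\mid \lambda^Tz=\phi(y)\},$$

where $\inf\emptyset=+\infty$. We put $\operatorname{dom}\psi=\{y\mid\psi(y)\ne\emptyset\}$.

Norms of vectors are Euclidean, norms of matrices are the induced ones, and $B$ is the closed unit ball. The mapping $\psi$ is *locally upper Lipschitzian with modulus $\gamma$ on a set $\Lambda$*, or locally U.L.($\gamma$) on $\Lambda$, if for each $y^0\in\Lambda$

$$\psi(y)\subset\psi(y^0)+\gamma\|y-y^0\|B\qquad\text{for all } y\in\Lambda \text{ near } y^0 .$$

We write $\phi|_\Lambda$ for the restriction of $\phi$ to $\Lambda$. It is *upper semicontinuous* at $y^0\in\Lambda$ if $\limsup\phi(y^k)\le\phi(y^0)$ whenever $y^k\to y^0$ in $\Lambda$.

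Robinson (1981), using results of Hoffman (1952) and Walkup and Wets (1969), proved that polyhedral multifunctions are locally upper Lipschitzian. The mapping $\psi$, however, need not be polyhedral. Klatte (1983, Theorem 1) showed that it is nevertheless locally U.L.($\gamma$), for some $\gamma$, on every $\Lambda\subset\operatorname{dom}\psi$ such that $\phi|_\Lambda$ is upper semicontinuous.

Klatte's proof splits (1) into one parametric linear program for each component, and then invokes three results:

1. The solvability set of such a program is closed, and its value is continuous there.
2. Its optimal set mapping is polyhedral.
3. Polyhedral multifunctions are locally upper Lipschitzian.

Klatte (2025) establishes the same conclusion for quadratic objectives with a parametric linear part. We have seen only the abstract of that paper, so our comparison of proofs is with the 1983 argument.

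Our purpose is to show that all three results can be dispensed with. We move a feasible point to the reference parameter along a polygonal path on which active constraints stay active. If the starting point is optimal, a one-line limit shows that the end point is optimal too. Besides being self-contained, this proof gives a little more than the original: the modulus is explicit and independent of $\Lambda$, the estimate involves only the change in $\mu$, and semicontinuity is needed only at the reference point.

Several ingredients are familiar. Apart from its constant, the statement of our lemma is Robinson's theorem applied to the faces of a polyhedron. Moving until a new constraint becomes active is the usual step of active set methods, as in Rosen (1960). Sharp Lipschitz constants for linear programs, expressed through pseudoinverses of submatrices, are due to Li (1993); we do not claim that our modulus is the least possible. The constancy of a quadratic function on stationary points with a common active set, used in Section 3, appears in Luo and Tseng (1992). Our contribution is the short argument, and none of these works is needed to check it.

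## 2. MAIN CONTINUITY RESULTS

Consider a convex polyhedron, described by a fixed system of inequalities,

$$G=\{(\mu,z)\in R^r\times R^s\mid Az\le D\mu+a\}.$$

The *active set* of a point of $G$ consists of the rows that hold there with equality. For a set $J$ of rows, let $A_J$, $D_J$, $a_J$ be the corresponding parts of $A$, $D$, $a$. Let $A_J^+$ be the pseudoinverse of $A_J$. All we need to know about it is that $A_JA_J^+u=u$ for $u\in\operatorname{range}A_J$. Define

$$\gamma(G)=\max_J\|A_J^+D_J\| .$$

For $J=\emptyset$ we take $A_J^+D_J=0$ and $\ker A_J=R^s$.

**Lemma.** *Every $\mu^0\in R^r$ is the center of an open ball $U$ with the following property. If $(\mu,z)\in G$ and $\mu\in U$, then there is a point $(\mu^0,w)\in G$ such that*

$$\|w-z\|\le\gamma(G)\|\mu-\mu^0\|$$

*and every row active at $(\mu,z)$ is active at $(\mu^0,w)$.*

*Proof*

The sets $S_J=\{\mu\mid D_J\mu+a_J\in\operatorname{range}A_J\}$ are closed and finite in number. Choose $U$ so small that it meets only those $S_J$ which contain $\mu^0$. We use induction on the number of rows inactive at $(\mu,z)$.

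Let $J$ be the active set of $(\mu,z)$. Then $\mu\in S_J$, hence $\mu^0\in S_J$, and so $D_J(\mu^0-\mu)\in\operatorname{range}A_J$. The point $\bar z=z+A_J^+D_J(\mu^0-\mu)$ therefore satisfies

$$A_J\bar z=D_J\mu^0+a_J,\qquad \|\bar z-z\|\le\gamma(G)\|\mu-\mu^0\| .$$

If $(\mu^0,\bar z)\in G$, take $w=\bar z$. This is always the case when no row is inactive.

Otherwise, let $(\mu',z')=(1-t)(\mu,z)+t(\mu^0,\bar z)$, with $0\le t<1$, be the last point of this segment that lies in $G$. The rows in $J$ hold with equality along the whole segment, so at $(\mu',z')$ a further row is active. Since $\mu'\in U$, the induction hypothesis applies to $(\mu',z')$. It gives a point $(\mu^0,w)\in G$ at which the rows in $J$ are active, and

$$\|w-z\|\le\|w-z'\|+\|z'-z\|\le\big((1-t)+t\big)\,\gamma(G)\|\mu-\mu^0\| . \qquad\blacksquare$$

We return to problem (1). Fix a system of inequalities for each component $G$ of the graph of $\Gamma$, and let $\gamma$ be the largest of the numbers $\gamma(G)$.

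Suppose that $z\in\psi(\lambda,\mu)$ and that $(\mu,z)$ lies in $G$ with active set $J$. If $A_Jv=0$, then $z+tv\in\Gamma(\mu)$ for small $t$ of either sign. Optimality thus gives

$$\lambda^Tv=0\qquad\text{for all } v\in\ker A_J. \tag{2}$$

**Theorem 1.** *Let $\Lambda\subset R^s\times R^r$, and let $\phi|_\Lambda$ be upper semicontinuous at $y^0=(\lambda^0,\mu^0)\in\Lambda$. Then*

$$\psi(y)\subset\psi(y^0)+\gamma\|\mu-\mu^0\|B\qquad\text{for all } y=(\lambda,\mu)\in\Lambda\text{ near }y^0 .$$

*In particular, if $\phi|_\Lambda$ is upper semicontinuous on $\Lambda$, then $\psi$ is locally U.L.($\gamma$) on $\Lambda$.*

*Proof*

If not, there are $y^k=(\lambda^k,\mu^k)\to y^0$ in $\Lambda$ and $z^k\in\psi(y^k)$ such that

$$z^k\notin\psi(y^0)+\gamma\|\mu^k-\mu^0\|B\qquad(k=1,2,\dots). \tag{3}$$

After passing to a subsequence and renumbering, all $(\mu^k,z^k)$ lie in one component $G$ and have one active set $J$, and all $\mu^k$ lie in the ball $U$ of the lemma. The lemma provides points $w^k\in\Gamma(\mu^0)$ with

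$$A_Jw^k=D_J\mu^0+a_J,\qquad\|z^k-w^k\|\le\gamma\|\mu^k-\mu^0\| .$$

Thus $w^1-w^k\in\ker A_J$ and $z^k-w^k\to0$. By (2),

$$\phi(y^k)=(\lambda^k)^Tz^k=(\lambda^k)^T(w^1+z^k-w^k)\;\longrightarrow\;(\lambda^0)^Tw^1 . \tag{4}$$

Upper semicontinuity now gives $(\lambda^0)^Tw^1\le\phi(y^0)$, so $w^1\in\psi(y^0)$. This contradicts (3) for $k=1$. $\blacksquare$

The last assertion, for $\Lambda\subset\operatorname{dom}\psi$, is Klatte's theorem, and its proof is now complete. Note that the sequence $z^k$ may be unbounded, since only the differences $z^k-w^k$ enter the limit in (4).

The Lipschitz property of the infimum function (Klatte, 1983, Corollary 2) follows as well. We do not need his assumption that $\Lambda$ is closed, or his intermediate result on bounded solutions. The passage from finitely many pieces to a convex set is standard; compare Hager (1979).

**Corollary 1.** *Let $\Lambda\subset\operatorname{dom}\psi$, let $\phi|_\Lambda$ be upper semicontinuous, and let $Q\subset\Lambda$ be bounded. Then there is a constant $L$ such that, for each $y^0\in Q$,*

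$$|\phi(y)-\phi(y^0)|\le L\|y-y^0\|\qquad\text{for all } y\in Q\text{ near }y^0. \tag{5}$$

*If $Q$ is also convex, then (5) holds for all $y,y^0\in Q$.*

*Proof*

We first establish two facts.

(a) *$\phi|_\Lambda$ is continuous.* The derivation of (4) did not use (3). Hence every sequence $y^k\to y^0$ in $\Lambda$ has a subsequence along which $\phi(y^k)\to(\lambda^0)^Tw^1\ge\phi(y^0)$. So $\phi|_\Lambda$ is lower as well as upper semicontinuous.

(b) *There is a finite family of polynomials such that, at each point of $\operatorname{dom}\psi$, $\phi$ agrees with one of them.* In the situation of (2) we have $z-A_J^+(D_J\mu+a_J)\in\ker A_J$. Hence $\phi(y)=\lambda^TA_J^+(D_J\mu+a_J)$.

Let $L$ be a Lipschitz constant for all these polynomials on a ball containing $Q$. By (a), a polynomial which differs from $\phi$ at $y^0$ differs from it at all nearby points of $Q$. So for each $y\in Q$ near $y^0$, some member of the family agrees with $\phi$ at both $y$ and $y^0$. This proves (5).

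Now let $Q$ be convex, let $y,y^0\in Q$, and put $y_t=y^0+t(y-y^0)$. By (a), there is a largest $t\in[0,1]$ with $|\phi(y_t)-\phi(y^0)|\le Lt\|y-y^0\|$. The local estimate (5) at $y_t$ rules out $t<1$. $\blacksquare$

## 3. APPLICATION TO PARAMETRIC QUADRATIC PROGRAMS

Let $C$ be a fixed symmetric $s\times s$ matrix, not necessarily positive semidefinite, and put $f(z,\lambda)=\frac12z^TCz+\lambda^Tz$. We denote by $\phi_C$ and $\psi_C$ the infimum function and the optimal set mapping of

$$\min_z\{f(z,\lambda)\mid z\in\Gamma(\mu)\},$$

where $\Gamma$ is still polyhedral. The same method gives the extension due to Klatte (2025), without the use of multipliers.

**Theorem 2.** *There is a constant $\gamma_C$, depending only on $C$ and $\Gamma$, such that whenever $\phi_C|_\Lambda$ is upper semicontinuous at a point $y^0\in\Lambda$,*

$$\psi_C(y)\subset\psi_C(y^0)+\gamma_C\|y-y^0\|B\qquad\text{for all } y\in\Lambda\text{ near }y^0 .$$

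*Moreover, Corollary 1 holds with $\phi_C,\psi_C$ in place of $\phi,\psi$.*

*Proof*

For each component $G$ and each set $J$ of its rows, define an affine set and a convex polyhedron by

$$E=\{(y,z)\mid A_Jz=D_J\mu+a_J,\ \ Cz+\lambda\perp\ker A_J\},\qquad P=\{(y,z)\in E\mid(\mu,z)\in G\}.$$

The argument for (2) shows that every pair $(y,z)$ with $z\in\psi_C(y)$ lies in one of these finitely many polyhedra. Describe each $P$ by inequalities, with $y$ as the parameter, and let $\gamma_C$ be the largest of the numbers $\gamma(P)$.

In place of (2) we use the identity

$$f(z+w'-w,\lambda)=f(z,\lambda)\qquad\text{if } (y,z),\ (y^0,w),\ (y^0,w')\in E. \tag{6}$$

To verify it, put $v=w'-w$. Then $v\in\ker A_J$ and $Cv\perp\ker A_J$, so the difference of the two sides is $(Cz+\lambda)^Tv+\frac12v^TCv=0$.

Let $y^k\to y^0$ in $\Lambda$ and $z^k\in\psi_C(y^k)$. After passing to a subsequence, all $(y^k,z^k)$ lie in one $P$, and the lemma gives points $(y^0,w^k)\in P$ with $\|z^k-w^k\|\le\gamma_C\|y^k-y^0\|$. By (6),

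$$\phi_C(y^k)=f(w^1+z^k-w^k,\lambda^k)\;\longrightarrow\; f(w^1,\lambda^0). \tag{7}$$

Upper semicontinuity gives $w^1\in\psi_C(y^0)$. Hence it is impossible that every $z^k$ lies outside $\psi_C(y^0)+\gamma_C\|y^k-y^0\|B$, which proves the inclusion.

The proof of Corollary 1 rests only on facts (a) and (b). Fact (a) follows from (7) as it did from (4). For (b), write $E$ in the form $Hz=Ky+h$ and put $\sigma(y)=H^+(Ky+h)$. If $z\in\psi_C(y)$ and $(y,z)\in E$, then $(y,\sigma(y))\in E$. Taking $y^0=y$, $w=z$ and $w'=\sigma(y)$ in (6) gives $\phi_C(y)=f(\sigma(y),\lambda)$, which is a polynomial in $y$. $\blacksquare$

When there is only one component, as for the standard constraints $Az\le\mu$, the semicontinuity assumption can be dropped. We thus recover Theorem 2 of Klatte (1983).

**Corollary 2.** *Let the graph of $\Gamma$ be a convex polyhedron. Then $\psi_C$ is locally U.L.($\gamma_C$) on $R^s\times R^r$. The function $\phi_C$ satisfies an estimate of the form (5) on each bounded subset of $\operatorname{dom}\psi_C$, and is Lipschitzian on each bounded convex subset of $\operatorname{dom}\psi_C$.*

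*Proof*

Fix any $y^0$ and put $\Lambda=\operatorname{dom}\psi_C\cup\{y^0\}$. Since $\psi_C$ is empty outside $\Lambda$, it suffices by Theorem 2 to show that $\phi_C|_\Lambda$ is upper semicontinuous at $y^0$. This is trivial if $\Gamma(\mu^0)=\emptyset$.

Otherwise take $x\in\Gamma(\mu^0)$. For $y\in\Lambda$, let $z$ be the point of $\Gamma(\mu)$ nearest to $x$. By convexity, the point $(1-t)(\mu,z)+t(\mu^0,x)$ lies in the graph of $\Gamma$ for $0<t<1$. For small $t$ the lemma, with its ball centered at $\mu$, gives some $w\in\Gamma(\mu)$ within distance $t\gamma\|\mu-\mu^0\|$ of $(1-t)z+tx$. Therefore

$$\|x-z\|\le\|x-w\|\le(1-t)\|x-z\|+t\gamma\|\mu-\mu^0\| ,$$

which means that $\|x-z\|\le\gamma\|\mu-\mu^0\|$. Consequently $\phi_C(y)\le f(z,\lambda)\to f(x,\lambda^0)$ as $y\to y^0$ in $\Lambda$. Taking the infimum over $x\in\Gamma(\mu^0)$ gives the required semicontinuity. $\blacksquare$

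## REFERENCES

Hager, W.W. (1979). Lipschitz continuity for constrained processes. *SIAM J. Control Optim.*, Vol. 17, pp. 321-338.

Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Standards*, Vol. 49, pp. 263-265.

Klatte, D. (1983). On the Lipschitz behavior of optimal solutions in parametric problems of quadratic optimization and linear complementarity. Working Paper WP-83-121, IIASA, Laxenburg.

Klatte, D. (2025). Lipschitz stability for a class of parametric optimization problems with polyhedral feasible set mapping. Preprint, Optimization Online; accepted for publication in *Computational Management Science*.

Li, W. (1993). The sharp Lipschitz constants for feasible and optimal solutions of a perturbed linear program. *Linear Algebra Appl.*, Vol. 187, pp. 15-40.

Luo, Z.-Q. and P. Tseng (1992). Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM J. Optim.*, Vol. 2, pp. 43-54.

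Robinson, S.M. (1981). Some continuity properties of polyhedral multifunctions. *Math. Programming Study*, Vol. 14, pp. 206-214.

Rosen, J.B. (1960). The gradient projection method for nonlinear programming. Part I. Linear constraints. *J. Soc. Indust. Appl. Math.*, Vol. 8, pp. 181-217.

Walkup, D. and R. Wets (1969). A Lipschitzian characterization of convex polyhedra. *Proc. Amer. Math. Soc.*, Vol. 23, pp. 167-173.
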